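\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wo}{\widehat\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\Lrho}{\rho^{-1}L_\infty(\R)}
\newcommand{\Lone}{\rho L_1(\R)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the critical rate of growth for prediction of unbounded signals
with a single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how fast a continuous time signal can grow before a spectrum
degeneracy at one frequency ceases to make it predictable. The degeneracy is the
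one considered by Dokuchaev: the filters $\exp(c/((\omega-\wo)^2+\nu))$, $0<\nu<1$,
applied to the signal, give outputs that obey a common growth bound. His prediction
theorem covers the bounds $(1+|t|)^\alpha$ with $\alpha<1/2$. It is shown that, for
the bound $\exp(\kappa|t|^{2/3})$, the class is predictable if and only if
$\kappa<\kappa_*$, where $\kappa_*\approx1.2487\,c^{1/3}$ is given by an explicit
formula. All polynomial bounds also give predictable classes. Below the threshold,
explicit rational causal transfer functions predict convolutions with exponential
anti-causal kernels, with an error that decays as a stretched exponential of their
order. At the threshold, the class contains a non-zero signal whose past is zero.
\end{abstract}

\section{Introduction}

The paper is concerned with pathwise prediction of continuous time signals that may
grow at $\pm\infty$. Its purpose is to find the largest growth for which a given
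degeneracy of the spectrum at one frequency still allows prediction.

For stationary processes, a sufficiently deep zero of the spectral density implies
error-free prediction, by the Szeg\H{o}--Kolmogorov--Krein theory; see
\cite{BKS,OU} for refinements concerning a single deep zero. Related questions on
one-sided translates and invariant subspaces have been studied for smooth functions
\cite{Mak} and for weighted spaces on a half-line \cite{BH}. In the pathwise setting,
explicit predictors for signals with a single point degeneracy were found by
Dokuchaev for $L_2(\R)$ in \cite{D17} and for bounded sequences in \cite{D23}.

The closest result is Theorem 5.2 in \cite{D24}. It deals with signals $x$ such
that $\rho x$ is bounded, and such that the outputs of the filters
\begin{equation}\label{G}
G_\nu(\omega):=\exp\frac{c}{(\omega-\wo)^2+\nu},\qquad 0<\nu<1,
\end{equation}
are bounded in the same weighted norm uniformly in $\nu$. It states that, for
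$\rho(t)=(1+|t|)^{-\alpha}$ with $0\le\alpha<1/2$, the integrals
$\int_t^\infty e^{a(t-s)}x(s)ds$, $a>0$, are approximated by certain explicit causal
convolutions, uniformly on the unit ball of this class. No rate is given there, and
we are not aware of a later extension to faster growth.

The present paper keeps the degeneracy condition and the error criterion of
\cite{D24}. It shows that the critical growth is $\exp(\kappa_*|t|^{2/3})$, finds the
constant $\kappa_*$, and settles the critical case (Theorem \ref{ThM}). Below the
threshold, convolutions with all kernels integrable with the weight $1/\rho$ can be
predicted. For the exponential kernels, explicit predictors and an error rate are
obtained in this whole range (Theorem \ref{ThP}).

Several devices used below come from earlier work. Cancelling the anti-causal pole by
a factor $1-U(z)$ with $U(a)=1$ is taken from \cite{D17,D24}. Polynomials in $1/z$
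were used as predictors for signals with a spectrum gap in \cite{D22}.
Representing ratios of Bessel functions as Laplace transforms is familiar from the
theory of hitting times \cite{Kent}. Analytic continuation by re-expansion after a
conformal change of variable is a classical summation method. The main new step is
Lemma \ref{L2}, a resolvent estimate in which the parameter of (\ref{G}) is chosen
separately for each point of the resolvent set. This step produces the sharp
constant. The proofs do not use Theorem 5.2 of \cite{D24}.

\subsection*{Some notations}

Throughout, $\rho:\R\to(0,1]$ is an even continuous function such that
\begin{equation}\label{rho}
\rho(t)\rho(s)\le\rho(t+s)\quad(t,s\in\R),\qquad
\log\rho(t)=o(|t|)\quad(|t|\to\infty).
\end{equation}
Examples are $(1+|t|)^{-\alpha}$ with $\alpha\ge0$, and $\exp(-\kappa|t|^\alpha)$
with $\kappa>0$ and $0<\alpha<1$.

As in \cite{D24}, $\Lrho$ is the space of measurable signals $x:\R\to\C$ with
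\[
\|x\|:=\operatorname*{ess\,sup}_{t\in\R}\rho(t)|x(t)|<\infty,
\]
and $\Lone$ is the space of kernels $h$ with $\int_\R|h(t)|\rho(t)^{-1}dt<\infty$.
The sign $\ast$ stands for convolution on $\R$. Roots and powers are principal
unless the branch is immaterial.

\section{Transfer functions and spectrum degeneracy}

Let $\A$ be the set of transfer functions
\[
F(\omega)=F_\infty+\int_\R e^{-i\omega t}f(t)dt,\qquad F_\infty\in\C,\quad f\in\Lone,
\]
with the norm $\|F\|_\A:=|F_\infty|+\int_\R|f(t)|\rho(t)^{-1}dt$. For $x\in\Lrho$, the
output of the filter $F$ is denoted by $Fx:=F_\infty x+f\ast x$. The function
$f\ast x$ is continuous. By (\ref{rho}), $\A$ is a commutative unital Banach algebra
under pointwise multiplication, and
\[
(F_1F_2)x=F_1(F_2x),\qquad \|Fx\|\le\|F\|_\A\|x\|.
\]
Evaluations at real points are continuous on $\A$. Hence identities in $\A$,
including those with convergent series and integrals, can be checked pointwise in
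$\omega$.

For $\zeta\in\C\setminus(-\infty,0]$, let
\[
W_\zeta(\omega):=\frac1{\omega^2+\zeta}.
\]
Its kernel is $e^{-\sqrt\zeta|t|}/(2\sqrt\zeta)$. Therefore $W_\zeta\in\A$, and
$W_\zeta$ is continuous in $\zeta$ in the norm of $\A$.

Let $c>0$ and $\wo\in\R$ be fixed. The functions (\ref{G}) belong to $\A$, since
$G_\nu=\exp(cW_\nu(\cdot-\wo))$.

\begin{definition}
Let $\X$ be the space of all $x\in\Lrho$ such that
\[
\|x\|_\X:=\sup_{0<\nu<1}\|G_\nu x\|<\infty .
\]
\end{definition}

This is the class $\X_{\wo}$ of \cite[Section 5.2]{D24}, written in the time domain;
see Theorem 2.7 and Proposition 4.3 there.

\begin{definition}
The class $\X$ is called predictable if, for any $h\in\Lone$ and $\e>0$, there
exists $\widehat h\in\Lone$ vanishing on $(-\infty,0)$ such that
\[
\sup_{t\in\R}\rho(t)\bigl|(h\ast x)(t)-(\widehat h\ast x)(t)\bigr|\le\e\|x\|_\X
\qquad\forall x\in\X .
\]
\end{definition}

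\section{Predictability and predictors}

\subsection{The critical rate of growth}

Let
\begin{equation}\label{M}
M(u):=\frac{u(1-u)}2+\frac14\sqrt{\frac{1-u}{1+u}},\qquad
M_*:=\max_{0\le u\le1}M(u),\qquad
\kappa_*:=\Bigl(\frac{27}{4}\,cM_*\Bigr)^{1/3}.
\end{equation}
Numerically, $M_*\approx0.28845$ and $\kappa_*\approx1.2487\,c^{1/3}$; these
approximations are not used in the proofs. Let
\[
\kappa(\rho):=\limsup_{|t|\to\infty}\,|t|^{-2/3}\log\frac1{\rho(t)}.
\]

\begin{theorem}\label{ThM}
\begin{itemize}
\item[(i)] If $\kappa(\rho)<\kappa_*$, then $\X$ is predictable. In addition, for any
$t_0\in\R$, a signal from $\X$ is uniquely determined by its restriction to
$(-\infty,t_0)$.
\item[(ii)] If $\sup_t\rho(t)\exp(\kappa_*|t|^{2/3})<\infty$, then there exists a
continuous $x_*\in\X$ such that $x_*(t)=0$ for $t\le0$ and
\[
\int_0^\infty e^{-as}x_*(s)ds\ne0\qquad\text{whenever }\Re a>0 .
\]
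In particular, $\X$ is not predictable.
\end{itemize}
\end{theorem}

In case (ii), the signals $x_*$ and $-x_*$ have the same past at time zero and
different future integrals. Thus non-linear predictors fail as well.

\begin{corollary}\label{Cor}
For $\rho(t)=(1+|t|)^{-\alpha}$, the class $\X$ is predictable for all $\alpha\ge0$.
For $\rho(t)=\exp(-\kappa|t|^\alpha)$ with $\kappa>0$ and $0<\alpha<1$, it is
predictable if and only if either $\alpha<2/3$, or $\alpha=2/3$ and $\kappa<\kappa_*$.
\end{corollary}

\subsection{Linear predictors}

Assume that $\kappa(\rho)<\kappa_*$. Define $q$ and select $\beta$ by
\begin{equation}\label{beta}
q:=1-\bigl(\kappa(\rho)/\kappa_*\bigr)^3\in(0,1],\qquad 0<\beta\le q/20 .
\end{equation}
For instance, $\beta=1/20$ serves all polynomial weights. Define polynomials $P_n$ by
\begin{equation}\label{P}
e^{\lambda\chi(v)}=\sum_{n=0}^\infty P_n(\lambda)v^n,\qquad
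\chi(v):=c\beta\bigl((1-v)^{-\beta}-1\bigr),\qquad |v|<1 .
\end{equation}
We have $\chi(0)=0$, and the other Taylor coefficients of $\chi$ are positive. Hence
$P_n$ has degree $n$ and non-negative coefficients.

Let $a\in\C$ with $\Re a>0$ be given. For $n\ge1$, define $p_n>0$ and $\theta_n\in\R$ by
\[
\frac1{a-i\wo+n^{-3}}=p_n-i\theta_n ,
\]
and let
\begin{equation}\label{H}
\Lambda_n(z):=\Bigl(\frac1{z-i\wo+n^{-3}}+i\theta_n\Bigr)^2,\qquad
\widehat H_n(z):=\frac1{a-z}\Bigl(1-\frac{P_n(\Lambda_n(z))}{P_n(p_n^2)}\Bigr).
\end{equation}

\begin{theorem}\label{ThP}
Let $\kappa(\rho)<\kappa_*$, let (\ref{beta}) hold, and let $\Re a>0$. Then
$\widehat H_n(i\omega)$ is the Fourier transform of a kernel $\widehat h_n\in\Lone$
vanishing on $(-\infty,0)$. There exist $C,\gamma>0$, depending only on
$\rho,c,\wo,a,\beta$, such that
\[
\sup_{t\in\R}\rho(t)\Bigl|\int_t^\infty e^{a(t-s)}x(s)ds
-\int_{-\infty}^t\widehat h_n(t-s)x(s)ds\Bigr|
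\le C\exp\bigl(-\gamma n^{\beta/(1+\beta)}\bigr)\|x\|_\X
\]
for all $x\in\X$ and $n\ge1$.
\end{theorem}

\section{Proofs}

Multiplication of signals by $e^{-i\wo t}$ preserves $\|\cdot\|$, shifts all transfer
functions by $\wo$, and replaces $a$ by $a-i\wo$. Therefore, we assume that $\wo=0$,
so that $G_\nu=e^{cW_\nu}$.

Until the end of the proof of Theorem \ref{ThP}, we assume that
$\kappa(\rho)<\kappa_*$ and $\|x\|_\X\le1$. The letter $C$ denotes constants that may
change from line to line. They never depend on $x$, $\nu$, $n$, or the running
variables and indices. Let
\[
c_1:=(1-3q/4)c,\qquad c_2:=(1-q/4)c .
\]

We begin with a bound for $W_\zeta$. Since $4\kappa(\rho)^3/27=(1-q)cM_*<c_1M_*$,
there exist $\kappa'>\kappa(\rho)$ and $\eta\in(0,1)$ such that
$4\kappa'^3/(27(1-\eta)^2)\le c_1M_*$. For $s>0$, we have
$\max_{t\ge0}(\kappa't^{2/3}-st)=4\kappa'^3/(27s^2)$. Taking $s=(1-\eta)\sigma$ gives
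\begin{equation}\label{Lap}
\int_0^\infty e^{-\sigma t}\rho(t)^{-1}dt\le C\sigma^{-1}e^{c_1M_*/\sigma^2},
\qquad\sigma>0 .
\end{equation}
Consequently,
\begin{equation}\label{W}
\|W_\zeta\|_\A\le C\sigma^{-2}e^{c_1M_*/\sigma^2},\qquad\text{where}\quad
\sigma^2=(\Re\sqrt\zeta)^2=\tfrac12(|\zeta|+\Re\zeta).
\end{equation}
In particular, $W_\nu$ is bounded in $\A$ for $\nu\ge1/2$. Since
$x=e^{-cW_{1/2}}G_{1/2}x$, it follows that
\begin{equation}\label{all}
\|x\|+\sup_{\nu>0}\|e^{cW_\nu}x\|\le C .
\end{equation}

The first lemma extends (\ref{all}) to complex exponents from the open set
\[
Q:=\{b\in\C:\ |b|+|\Im b|<c\}.
\]

\begin{lemma}\label{L1}
For any compact $Q_0\subset Q$, there exists $C$ such that $\|e^{bW_\nu}x\|\le C$ for
all $b\in Q_0$ and $\nu>0$.
\end{lemma}

{\em Proof of Lemma \ref{L1}.} Consider the entire functions
\[
\Psi_b(\tau):=\sum_{k=0}^\infty\frac{b^{k+1}\tau^k}{k!\,(k+1)!}
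=b\,\frac{I_1(2\sqrt{b\tau})}{\sqrt{b\tau}},
\]
where $I_1$ is the modified Bessel function. Termwise integration gives
\begin{equation}\label{Psi}
e^{b/r}-1=\int_0^\infty e^{-r\tau}\Psi_b(\tau)d\tau,\qquad r>0 .
\end{equation}
We use three standard facts \cite[\S\S10.21, 10.32, 10.40]{NIST}: all zeros of $I_1$
lie on the imaginary axis; $I_1(u)=\frac u\pi\int_{-1}^1\sqrt{1-r^2}\,e^{ur}dr$; and
$I_1(u)\sim e^u/\sqrt{2\pi u}$ as $u\to\infty$, uniformly in $|\arg u|\le\pi/3$.

By the first fact, and since $\Psi_c(0)=c$, the zeros of $\Psi_c$ are negative. Select
$\tau_0>0$ such that there are none in the half-plane $\Re\tau\ge-2\tau_0$. In this
half-plane, the other two facts give
\[
|\Psi_b(\tau)|\le|b|e^{2|\Re\sqrt{b\tau}|},\qquad
|\Psi_c(\tau)|\ge C^{-1}(1+|\tau|)^{-3/4}e^{2\sqrt c\,\Re\sqrt\tau}.
\]
Also, $|\Im\sqrt\tau|\le\Re\sqrt\tau+\sqrt{2\tau_0}$ there. Since
$(|\Re\sqrt b|+|\Im\sqrt b|)^2=|b|+|\Im b|$, we obtain
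\[
|\Re\sqrt{b\tau}|\le\sqrt{|b|+|\Im b|}\,\bigl(\Re\sqrt\tau+\sqrt{2\tau_0}\bigr).
\]
Hence $|\Psi_b(\tau)/\Psi_c(\tau)|\le C(1+|\tau|)^{-2}$ in this half-plane, uniformly
in $b\in Q_0$. Let
\[
g_b(s):=\frac1{2\pi i}\int_{\Re\tau=-\tau_0}e^{s\tau}
\frac{\Psi_b(\tau)}{\Psi_c(\tau)}d\tau,\qquad s\ge0 .
\]
Then $|g_b(s)|\le Ce^{-\tau_0s}$. By the Cauchy formula,
$\int_0^\infty e^{-s\tau}g_b(s)ds=\Psi_b(\tau)/\Psi_c(\tau)$ for $\tau\ge0$. Now
(\ref{Psi}) with $r=\omega^2+\nu$ and the Fubini theorem give
\[
e^{bW_\nu}-1=\int_0^\infty g_b(s)\bigl(e^{cW_{\nu+s}}-1\bigr)ds .
\]
For a fixed $\nu$, the integral converges in $\A$ by (\ref{W}). It remains to apply both
sides to $x$ and use (\ref{all}). $\Box$

\medskip
We have
\[
M'(u)=\frac12-u-\frac1{4(1+u)\sqrt{1-u^2}}.
\]
This is negative on $[1/2,1)$. It is positive on $[0,1/4]$, since
$(1+u)^2(1-u^2)>1$ for $0<u\le1/4$. Hence we can fix $\psi\in(\pi/3,\pi/2)$ with
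$M(\cos\psi)=M_*$, and then
\begin{equation}\label{psi}
\frac14<\cos\psi<\frac12,\qquad
\frac{2M_*}{1-\cos\psi}=\cos\psi+\frac1{2\sin\psi}.
\end{equation}

For $\nu>0$ and $w\in\C\setminus[0,\infty)$, the point $\zeta=\nu-1/w$ lies outside
$(-\infty,0]$, and
\begin{equation}\label{res}
(w-W_\nu)^{-1}=\frac1w+\frac{W_\zeta}{w^2},\qquad
(\Re\sqrt\zeta)^2\ge\frac12\Bigl(\frac1{|w|}-\Re\frac1w\Bigr).
\end{equation}
The identity is checked pointwise, and the inequality follows from
$|\zeta|\ge|w|^{-1}-\nu$. Thus the spectrum of $W_\nu$ in $\A$ lies in $[0,\infty)$. By
(\ref{W}), its resolvent is bounded on compact subsets of $\C\setminus[0,\infty)$,
uniformly in $\nu$.

\begin{lemma}\label{L2}
For all $\nu>0$ and $w=re^{\pm i\psi}$ with $r\ge1$,
\[
\|(w-W_\nu)^{-1}x\|\le Ce^{c_1r\cos\psi}.
\]
\end{lemma}

{\em Proof of Lemma \ref{L2}.} Let $\zeta=\nu-1/w$, and let
\[
\mu:=\nu+\frac{\sin\psi-\cos\psi}r>0,\qquad
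w_1:=\frac1{\mu-\zeta}=\frac{r(1\pm i)}{2\sin\psi}.
\]
Since $\zeta=\mu-1/w_1$, the identity in (\ref{res}) also gives
\begin{equation}\label{res1}
(w_1-W_\mu)^{-1}=\frac1{w_1}+\frac{W_\zeta}{w_1^2}.
\end{equation}
By (\ref{res}), $(\Re\sqrt\zeta)^2\ge(1-\cos\psi)/(2r)$. Hence (\ref{W}) and
(\ref{psi}) imply
\[
\|(w_1-W_\mu)^{-1}\|_\A\le C\exp\frac{2c_1M_*r}{1-\cos\psi}
=C\exp(c_1r\cos\psi+c_1\Re w_1).
\]
Next, we have the identity
\[
(w_1-W_\mu)^{-1}x=\int_0^{c_1}e^{-bw_1}e^{bW_\mu}x\,db
+e^{-c_1w_1}(w_1-W_\mu)^{-1}e^{c_1W_\mu}x .
\]
By Lemma \ref{L1} with $Q_0=[0,c_1]$, the first term on the right has norm at most $C$,
and the second has norm at most $Ce^{c_1r\cos\psi}$. By (\ref{res1}),
$\|W_\zeta x\|\le Cr^2e^{c_1r\cos\psi}$. Substitution in (\ref{res}) completes the
proof. $\Box$

\medskip
We now combine the two lemmas on the sector
\[
S:=\{-c\beta+re^{i\phi}:\ r\ge0,\ |\phi|\le\pi\beta/2\}.
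\]
It is convex, and it contains $0$ and all values of $\chi$. For $l=0,1$ and
$\theta\in\R$, let
\[
f_l(b,\theta,w):=\frac{(\sqrt w)^l}2
\Bigl(e^{-b(\sqrt w-\theta)^2}+(-1)^le^{-b(\sqrt w+\theta)^2}\Bigr).
\]
These functions are entire in $(b,w)$, because
\begin{equation}\label{f}
f_0=e^{-b(w+\theta^2)}\cosh(2\theta b\sqrt w),\qquad
f_1=e^{-b(w+\theta^2)}\sqrt w\,\sinh(2\theta b\sqrt w).
\end{equation}

\begin{lemma}\label{L3}
For any $\Theta>0$ and $\e>0$, there exists $C$ such that
\[
\|W_\nu^mf_l(b,\theta,W_\nu)x\|\le C^{m+1}m!\,e^{\e|b|}
\]
for all $\nu>0$, $b\in S$, $\theta\in[-\Theta,\Theta]$, $l=0,1$, and integers $m\ge0$.
\end{lemma}

{\em Proof of Lemma \ref{L3}.} Write $W=W_\nu$. For $b\in S$, we have
\begin{equation}\label{S}
\Re b\ge-c\beta,\qquad|\Im b|\le(|b|+c\beta)\pi\beta/2 .
\end{equation}

Suppose first that $|b|\le c_2$. By (\ref{S}) and (\ref{beta}),
$|b|+|\Im b|\le c_2+2c\beta<c$. Hence the closed discs of some fixed radius centred at
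these points $-b$ lie in one compact subset of $Q$. Lemma \ref{L1} and the Cauchy
estimates for derivatives in $b$ give
\[
\|W^ke^{-bW}x\|\le C^{k+1}k!,\qquad k\ge0 .
\]
By (\ref{f}), $f_l=e^{-bw}\sum_{k\ge0}\alpha_kw^k$ with $|\alpha_k|\le C^{k+1}/(2k)!$.
Since $(m+k)!\le2^{m+k}m!\,k!$, it follows that
\[
\|W^mf_l(b,\theta,W)x\|\le C^{m+1}m!\sum_{k\ge0}\frac{C^kk!}{(2k)!}.
\]
The series converges, which proves the estimate in this case.

Suppose now that $|b|\ge c_2$. Since $c_2\ge3c/4$ and $\beta\le1/20$, (\ref{S}) gives
$|\Im b|\le1.7\beta|b|$ and $\Re b>0$. Hence $|\arg b|\le2\beta\le q/10$. By (\ref{psi}),
\[
\cos(\psi+q/10)\ge\cos\psi-q/10\ge(1-2q/5)\cos\psi .
\]
Select $L\ge1$ such that $2\Theta\sqrt r+\Theta^2\le(q/10)\,r\cos\psi$ for $r\ge L$.
For $|w|\ge L$ and $|\arg w|\le\psi$, we obtain
\begin{equation}\label{far}
\Re\bigl[b(\sqrt w\pm\theta)^2\bigr]\ge|b|(1-q/2)|w|\cos\psi
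\ge(c_1+cq^2/8)|w|\cos\psi .
\end{equation}
For $w\in[0,L]$, the numbers $(\sqrt w\pm\theta)^2$ are non-negative. As an unordered
pair, they depend continuously on $(w,\theta)$. Hence there exists $\e'\in(0,1/2)$,
independent of $b$ and $\theta$, such that
\begin{equation}\label{near}
\Re\bigl[b(\sqrt w\pm\theta)^2\bigr]\ge-\e|b|\qquad
\text{if }\operatorname{dist}(w,[0,L])\le\e' .
\end{equation}
The domain
\[
D:=\{|w|>L,\ |\arg w|<\psi\}\cup\{\operatorname{dist}(w,[0,L])<\e'\}
\]
contains the spectrum of $W$. Apply the Cauchy formula in $\A$ to $D\cap\{|w|<R\}$ and
let $R\to\infty$, with $\nu$ fixed. By (\ref{far}), the integral over the outer arc tends
to zero. Therefore,
\[
W^mf_l(b,\theta,W)x=\frac1{2\pi i}\int_{\partial D}w^mf_l(b,\theta,w)(w-W)^{-1}x\,dw .
\]
The boundary $\partial D$ consists of the rays $\{re^{\pm i\psi}:r\ge L\}$ and a
compact curve disjoint from $[0,\infty)$. On that curve the resolvent is bounded
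uniformly in $\nu$, so its contribution is at most $C^{m+1}e^{\e|b|}$, by (\ref{far})
and (\ref{near}). By Lemma \ref{L2} and (\ref{far}), the rays contribute at most
\[
C\int_L^\infty r^{m+1}\exp\Bigl(-\frac{cq^2}{8}\,r\cos\psi\Bigr)dr\le C^{m+1}m! .
\]
This completes the proof. $\Box$

\medskip
{\em Proof of Theorem \ref{ThP}.} Let
\[
\delta:=n^{-3},\qquad N:=n^{\beta/(1+\beta)},\qquad W:=W_{\delta^2},\qquad
J(\omega):=\frac1{i\omega+\delta},\qquad H(\omega):=\frac1{a-i\omega}.
\]
Here $J,H\in\A$, and $(Hx)(t)=\int_t^\infty e^{a(t-s)}x(s)ds$.

Since $\Lambda_n(a)=p_n^2$, the singularity of $\widehat H_n$ at $a$ is removable. So
$\widehat H_n$ is a rational function that vanishes at infinity and has its only pole at
$-\delta$. Its kernel is zero for $t<0$ and is a polynomial times $e^{-\delta t}$ for
$t>0$. This proves the first statement. The prediction error is the signal
\begin{equation}\label{err}
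\frac{H\,P_n\bigl((J+i\theta_n)^2\bigr)x}{P_n(p_n^2)} .
\end{equation}
By (\ref{all}), it suffices to estimate its norm for large $n$.

{\em Step 1: the denominator.} By (\ref{P}),
\[
P_n(\lambda)=e^{-c\beta\lambda}\sum_{k=1}^\infty\frac{(c\beta\lambda)^k}{k!}\,
\frac{\Gamma(n+\beta k)}{n!\,\Gamma(\beta k)},\qquad n\ge1 .
\]
Let $\lambda>0$ and $\beta k\ge1$. Convexity of $\log\Gamma$ gives
$\Gamma(n+\beta k)\ge n!\,n^{\beta k-1}$. Also, $k!\le k^k$ and
$\Gamma(\beta k)\le(\beta k)^{\beta k}\le k^{\beta k}$. Keeping one term of the series,
we get
\[
P_n(\lambda)\ge\frac{e^{-c\beta\lambda}}n
\Bigl(\frac{c\beta\lambda n^\beta}{k^{1+\beta}}\Bigr)^k .
\]
Take $\lambda=p_n^2$ and $k=\lfloor(c\beta\lambda/e)^{1/(1+\beta)}N\rfloor$. Then the
last factor is at least $e^k$. Since $p_n\to\Re(1/a)>0$, there exists $\gamma>0$ such
that, for large $n$,
\begin{equation}\label{low}
P_n(p_n^2)\ge e^{2\gamma N}.
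\end{equation}

{\em Step 2: polynomials of $W$.} For $l=0,1$, let
\[
R_l(w):=\frac{(\sqrt w)^l}2\Bigl(P_n\bigl(-(\sqrt w-\theta_n)^2\bigr)
+(-1)^lP_n\bigl(-(\sqrt w+\theta_n)^2\bigr)\Bigr).
\]
These are polynomials in $w$ of degree at most $n$. Let $\eta\in(0,1/2)$ and
$\tau:=\eta n^{-1/(1+\beta)}$. By (\ref{P}), for $s\in[1/2,1]$,
\[
R_l(sW)=\frac{s^{l/2}}{2\pi i}\int_{|v|=1-\tau}
f_l\bigl(s\chi(v),\theta_n/\sqrt s,W\bigr)\frac{dv}{v^{n+1}} .
\]
On this circle, $s\chi(v)\in S$, $|\chi(v)|\le\chi(|v|)\le c\eta^{-\beta}N$, and
$|v|^{-n}\le e^{2\eta N}$. The numbers $\theta_n/\sqrt s$ are bounded. Select first
$\eta$ and then $\e$ such that $2\eta+\e c\eta^{-\beta}\le\gamma$. Lemma \ref{L3} gives
\[
\|W^mR_l(sW)x\|\le C^{m+1}m!\,e^{\gamma N},\qquad s\in[1/2,1],\quad m\ge0 .
\]
The Markov inequality states that $\max|g'|\le4n^2\max|g|$ on $[1/2,1]$ for real
polynomials $g$ of degree at most $n$. By applying real linear functionals of norm one,
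it extends to polynomials with values in a normed space. We apply it $j$ times to
$s\mapsto W^mR_l(sW)x$ and set $s=1$. This gives
\begin{equation}\label{Markov}
\|W^{m+j}R_l^{(j)}(W)x\|\le(4n^2)^jC^{m+1}m!\,e^{\gamma N},\qquad m,j\ge0 .
\end{equation}

{\em Step 3: passage to the causal filter $J$.} Direct calculation shows that
\[
-J^2=W-2\delta JW,\qquad J=T\bigl(1+(1-\delta^2)W\bigr),\qquad
T(\omega):=\frac{\delta-i\omega}{1+\omega^2}.
\]
The kernel of $T$ is $\frac12(\delta+\operatorname{sign}t)e^{-|t|}$, so $\|T\|_\A\le C$.
Expanding $J^j$ by the binomial formula and using (\ref{Markov}) with $0\le m\le j$, we
obtain
\[
\|J^jW^jR_l^{(j)}(W)x\|\le C^{j+1}j!\,n^{2j}e^{\gamma N}.
\]
By the Taylor formula for polynomials,
\[
R_l(-J^2)=\sum_{j=0}^n\frac{(-2\delta)^j}{j!}J^jW^jR_l^{(j)}(W).
\]
Since $\delta n^2=1/n$, it follows for large $n$ that
\begin{equation}\label{up}
\|R_l(-J^2)x\|\le Ce^{\gamma N}\sum_{j=0}^n(2C/n)^j\le 2Ce^{\gamma N}.
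\end{equation}

Finally, substitute $\sqrt w=iJ$ in the definition of $R_l$ and use
$H/J=(a+\delta)H-1$. This gives
\[
H\,P_n\bigl((J+i\theta_n)^2\bigr)=HR_0(-J^2)-i\bigl((a+\delta)H-1\bigr)R_1(-J^2).
\]
By (\ref{up}) and (\ref{low}), the signal (\ref{err}) has norm at most $Ce^{-\gamma N}$.
This signal and $\rho$ are continuous, so the essential supremum is a supremum. This
proves Theorem \ref{ThP}. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}(i).} Consider the kernels $h\in\Lone$ for which the
required $\widehat h$ exists for every $\e>0$. They form a linear subspace, which is
closed by (\ref{all}). It contains all kernels vanishing on $(-\infty,0)$. By Theorem
\ref{ThP}, it also contains the kernels equal to $e^{at}$ for $t\le0$ and to zero for
$t>0$, for all $a>0$.

Let $g\in\Lrho$ annihilate this subspace. Then $g=0$ a.e.\ on $(0,\infty)$, and
$\int_{-\infty}^0e^{at}g(t)dt=0$ for all $a>0$. By uniqueness for the Laplace transform,
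$g=0$. The Hahn--Banach theorem shows that the subspace is the whole of $\Lone$. Thus
$\X$ is predictable.

If $x\in\X$ vanishes on $(-\infty,t_0)$, then $(\widehat h\ast x)(t_0)=0$ for every
causal $\widehat h$. By predictability, $(h\ast x)(t_0)=0$ for all $h\in\Lone$. Hence
$x=0$ a.e. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}(ii).} By (\ref{M}),
\begin{equation}\label{inf}
\inf_{\sigma>0}\bigl(cM_*\sigma^{-2}+\sigma|t|\bigr)=\kappa_*|t|^{2/3}.
\end{equation}
Let
\[
x_*(t):=\frac1{2\pi i}\int_{\Re z=\sigma}\frac{e^{-c/z^2+zt}}{(1+z)^2}dz,\qquad\sigma>0 .
\]
This function is continuous, and it does not depend on $\sigma$, by the Cauchy theorem.
For $\Re z=\sigma$, write $z^2=re^{i\phi}$ with $|\phi|<\pi$. Then
$\sigma^2=r(1+\cos\phi)/2$, and
\[
-\sigma^2\Re z^{-2}=-\tfrac12\cos\phi\,(1+\cos\phi)\le\tfrac18<M(0)\le M_* .
\]
Hence $|x_*(t)|\le\exp(cM_*\sigma^{-2}+\sigma t)$ for all $\sigma>0$. Letting
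$\sigma\to\infty$ and using continuity, we see that $x_*(t)=0$ for $t\le0$. By
(\ref{inf}), $x_*\in\Lrho$. By Fourier inversion,
\[
\int_0^\infty e^{-as}x_*(s)ds=(1+a)^{-2}e^{-c/a^2}\ne0,\qquad\Re a>0 .
\]

It remains to bound $G_\nu x_*$ uniformly in $\nu$. Let $0<\sigma_0<\sqrt{\nu/2}$. The
kernel of $W_\nu$ is integrable with the weight $e^{\sigma_0|t|}$, and its two-sided
Laplace transform on $\Re z=\sigma_0$ is $(\nu-z^2)^{-1}$. The exponential series and
the Fubini theorem give
\begin{equation}\label{Gx}
(G_\nu x_*)(t)=\frac1{2\pi i}\int_{\Re z=\sigma_0}\frac{e^{c\Phi(z)+zt}}{(1+z)^2}dz,
\qquad\Phi(z):=\frac1{\nu-z^2}-\frac1{z^2}.
\end{equation}
Let us show that
\begin{equation}\label{Phi}
\sigma^2\Re\Phi(z)\le M_*\qquad\text{if}\quad\Re z=\sigma>0,\quad\Re z^2\le\nu/2 .
\end{equation}
By symmetry, we may take $z^2=re^{i\phi}$ with $0\le\phi<\pi$.

If $\phi\le\pi/4$, then $0\le\Im z^2\le\Re z^2\le\nu-\Re z^2$. The function
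$u\mapsto u/(u^2+(\Im z^2)^2)$ decreases for $u>\Im z^2$. Hence $\Re\Phi(z)\le0$.

If $\phi>\pi/4$, we use $\Re(\nu-z^2)^{-1}\le(2r\sin\phi)^{-1}$ to obtain
\[
\sigma^2\Re\Phi(z)\le\frac{1+\cos\phi}2\Bigl(\frac1{2\sin\phi}-\cos\phi\Bigr).
\]
For $\phi\ge\pi/2$, the right side equals $M(-\cos\phi)\le M_*$. For
$\pi/4<\phi<\pi/2$, it equals
\[
\frac14\,(1+\cos\phi)(\sin\phi-\cos\phi)\,\frac{\sin\phi-\cos\phi}{\sin\phi}
\le\frac14(1-\cos^2\phi)\le M(0).
\]
This proves (\ref{Phi}).

Now let $\sigma>0$ be arbitrary, and select $\sigma_0<\min(\sigma,\sqrt{\nu/2})$. We move
the line in (\ref{Gx}) to the contour
\[
z(y):=\min\bigl(\sigma,\sqrt{y^2+\nu/2}\bigr)+iy,\qquad y\in\R .
\]
The singular point $0$ stays on the left of the contour, and $\sqrt\nu$ stays on the
right. Between the two contours the integrand is $O(|z|^{-2})$ at infinity. Hence the
integral does not change.

On the curved part of the new contour, if present, $\Re z^2=\nu/2$. There
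$\nu-z^2=\overline{z^2}$ and $\Re\Phi=0$. On the vertical part, (\ref{Phi}) applies.
Moreover, $0<\Re z\le\sigma$ and $|z'(y)|\le\sqrt2$ a.e. Therefore,
\[
|(G_\nu x_*)(t)|\le\frac{\sqrt2}{2\pi}\,e^{cM_*\sigma^{-2}+\sigma|t|}
\int_\R\frac{dy}{1+y^2}\le e^{cM_*\sigma^{-2}+\sigma|t|}.
\]
By (\ref{inf}), $|(G_\nu x_*)(t)|\le\exp(\kappa_*|t|^{2/3})$ for all $t$ and $\nu$. Thus
$x_*\in\X$. Every causal convolution of $x_*$ vanishes at $t=0$, while its convolution
with an exponential anti-causal kernel does not. Hence $\X$ is not predictable. $\Box$

\medskip
{\em Proof of Corollary \ref{Cor}.} For polynomial weights, $\kappa(\rho)=0$. For
$\rho(t)=\exp(-\kappa|t|^\alpha)$, we have $\kappa(\rho)=0$ if $\alpha<2/3$, and
$\kappa(\rho)=\kappa$ if $\alpha=2/3$. So Theorem \ref{ThM}(i) covers all the listed
cases. In the remaining cases, Theorem \ref{ThM}(ii) applies. $\Box$

\section{Concluding remarks and further research}

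\begin{enumerate}
\item The predictors (\ref{H}) tolerate small noise, although their gain may be large.
By (\ref{Lap}), $\|J\|_\A\le e^{Cn^6}$. The coefficients of $P_n$ are non-negative, and
their sum is at most $C2^n$. Together with (\ref{low}), this gives
$\|\widehat H_n(i\cdot)\|_\A\le e^{Cn^7}$. Hence observation noise $\xi\in\Lrho$ adds at
most $e^{Cn^7}\|\xi\|$ to the error. Neither this bound nor the rate in Theorem
\ref{ThP} is claimed to be optimal.

\item Theorem \ref{ThM} does not cover weights with $\kappa(\rho)\ge\kappa_*$ for which
$\rho(t)\exp(\kappa_*|t|^{2/3})$ is unbounded. These include growth bounds that are
smaller than the critical one by a factor of lower order.

\item The value of $\kappa_*$ is tied to the family (\ref{G}). It would be interesting to
find the critical growth for the higher order degeneracies in \cite[Example 3.7]{D24}.
\end{enumerate}

\end{document}
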